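# A Critical Péclet Number for Linear Detection from Ordered Arrivals in Molecular Timing Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider binary one-shot communication in which $M$ particles are released together and diffuse in one dimension, with constant drift, to an absorbing receiver. The first-arrival, last-arrival and mean detectors all use a weighted sum of the *ordered* arrival times. We ask whether some choice of weights attains the diversity gain, or error exponent, of maximum-likelihood (ML) detection. We prove that this is possible for every separation of the two release times if and only if the Péclet number is at least an explicit constant $\mathrm{Pe}^*\approx2.527$. For a positive Péclet number below $\mathrm{Pe}^*$, the ML gain is attained at all sufficiently small separations and missed at all sufficiently large ones. Without drift it is always missed. Nonnegative weights miss it at every drift and every separation.

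## I. Introduction

In a molecular timing channel the message selects the moment at which particles are released, and the receiver observes when they arrive. Releasing $M$ particles at once can make the probability of error decay exponentially in $M$. Murin, Farsad, Chowdhury and Goldsmith [1] call the exponent the *system diversity gain*. They compare the ML detector with three simple detectors, based on the first arrival (FA), the last arrival (LA) and the mean arrival time. For diffusive propagation they find that the mean performs poorly. Averaging had been proposed for diffusion with drift in [3]. Without drift, weighted averages of the *unordered* delays are no better than a single particle [2, Thm. 1].

The three simple detectors have a common form. Each multiplies the $m$th arrival time by a weight $w_m$ and adds the products. Since the particles reach the receiver already sorted, any such sum takes one multiplication and one addition per arrival. This suggests a question: *does linear processing have to lose diversity, or are these merely the wrong weights?*

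In this work we show that the answer depends on the Péclet number $\mathrm{Pe}$, the product of drift velocity and distance divided by the diffusion coefficient. If $\mathrm{Pe}\ge\mathrm{Pe}^*\approx2.527$, explicit weights and a single threshold attain the ML gain at every separation. If $\mathrm{Pe}<\mathrm{Pe}^*$ and the separation is large, no weights attain it, whatever decision rule is applied to the sum.

In statistics these sums are called L-statistics. Their efficiency in the sense of asymptotic variance is classical [4], and our weights are a fixed-separation analogue of the efficient ones. At a fixed separation, the best exponent for translation-equivariant estimators was found by Sievers [5]. Kester and Kallenberg [6] attained it, for sufficiently smooth densities, with an M-estimator. As we recall, [7] also attains it with a trimmed mean for the double exponential density. The use of Sanov's theorem for L-statistics goes back to [8].

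Our task is to separate two relative-entropy balls by a functional that is linear in the quantile function. Such balls are convex in the quantile function when the noise is log-concave [9]. The inverse Gaussian (IG) and Lévy densities that describe diffusion are *never* log-concave, and the curvature of their logarithm does not depend on the drift. We start instead from a transport identity of the type used by Talagrand [10], and control its negative part by weighted Hardy inequalities.

Section II formulates the problem, and Section III collects facts about the ML gain. Section IV contains the main results. Section V gives numerical values, and Section VI concludes.

***Notation:*** Logarithms are natural, $a_\pm=\max\{\pm a,0\}$, and $Q_\nu$ is the quantile function of a law $\nu$. We write $\phi(e)=e-\log(1+e)$ for $e>-1$. This function is convex and nonnegative, and $\phi(|e|)\le\phi(e)$.

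## II. Problem Formulation

### A. System Model

The model is that of [1]. The release time $X$ is equiprobable on $\{0,\Delta\}$, where $\Delta>0$. The arrival times are
$$Y_m=X+Z_m,\qquad m=1,\dots,M,$$
with i.i.d. delays $Z_m$ independent of $X$. Let $Y_{(1)}\le\dots\le Y_{(M)}$ be the ordered arrivals.

**Definition 1.** An *ordered linear (OL) detector* is any decision rule that depends only on $\sum_m w_mY_{(m)}$. The weights are deterministic real numbers, which may depend on $M$ and on the channel. If $P^{(M)}_{\varepsilon,\rm OL}$ is the infimum of the probability of error over all such detectors, we set
$$\mathsf D_{\rm OL}=\limsup_{M\to\infty}\frac{-\log P^{(M)}_{\varepsilon,\rm OL}}{M}.$$
We write $\mathsf D^+_{\rm OL}$ when the weights are required to be nonnegative.

Clearly $\mathsf D_{\rm FA}\le\mathsf D^+_{\rm OL}\le\mathsf D_{\rm OL}\le\mathsf D_{\rm ML}$.

### B. The Random Propagation Model

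With drift toward the receiver, the delay is IG with mean $\mu$ and shape $b$ [3], and $\mathrm{Pe}=2b/\mu$. Without drift it is Lévy with scale $b$. We measure time, including $\Delta$, in units of $b$. In both cases the density is then $f(z)\propto e^{-V(z)}$ for $z>0$, where
$$V(z)=\kappa z+V_0(z),\qquad V_0(z)=\frac32\log z+\frac1{2z},\qquad \kappa=\frac{\mathrm{Pe}^2}8 .$$
Put
$$v(z)=V_0'(z)=\frac{3z-1}{2z^2}.$$
This function is negative below $1/3$ and positive above it. It increases up to $2/3$ and decreases afterwards. Moreover, $v\le9/8$ and $v'\ge-1/2$.

**Definition 2.** For $\kappa>0$ let
$$\Phi(\kappa)=\max_{z\ge1/3}\int_0^\infty v(z+t)e^{-\kappa t}\,dt=\max_{z\ge1/3}\left\{\frac{3+\kappa}2e^{\kappa z}E_1(\kappa z)-\frac1{2z}\right\},\tag{1}$$
where $E_1(u)=\int_u^\infty e^{-t}dt/t$. The function $\Phi$ is continuous and strictly decreasing from $\infty$ to $0$. Define $\kappa^*$ by $\Phi(\kappa^*)=1$, and let $\mathrm{Pe}^*=\sqrt{8\kappa^*}$.

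Taking $z=2/5$ and using $e^{0.3}E_1(0.3)>1.22$ gives $\Phi(3/4)>1$. Hence $\kappa^*>3/4$.

## III. System Diversity Gain of the ML Detector

For $x\in\{0,\Delta\}$, let $f_x(y)=f(y-x)$, and let $\mathrm{KL}_x(\nu)$ be the relative entropy of $\nu$ with respect to $f_x$. The ML gain is the Chernoff information [1, Prop. 1]:
$$C\triangleq\mathsf D_{\rm ML}=-\log\min_{0\le s\le1}\psi(s),\qquad\psi(s)=\int_\Delta^\infty f_0^{1-s}f_\Delta^s\,dy.$$
From now on $s$ is the minimizer. Let $g=e^Cf_0^{1-s}f_\Delta^s$, a density on $(\Delta,\infty)$ with distribution function $G$, and let $\bar G=1-G$. Brackets $\langle\cdot\rangle$ denote integration against $g(y)\,dy$, and $z$ stands for $y-\Delta$.

The log-likelihood ratio $\ell(y)=V(y)-V(z)$ satisfies
$$\ell'(y)=v(y)-v(z)=\frac12\left(\frac1z-\frac1y\right)\left(\frac1z+\frac1y-3\right).\tag{2}$$
Thus $\ell'$ changes sign once, from positive to negative, at a point $z=\zeta\in(1/3,2/3)$. We also have
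$$-g'/g=V'(y)-s\ell'=V'(z)+(1-s)\ell'=\kappa+(1-s)v(y)+sv(z).\tag{3}$$

**Lemma 1.** *For $\kappa\ge0$ and $\Delta>0$, we have $0<s<1$ and $\mathrm{KL}_0(g)=\mathrm{KL}_\Delta(g)=C$. Furthermore,*
$$\langle z\ell'\rangle>0,\qquad W\triangleq\langle\ell'\rangle>0,\qquad N\triangleq\langle1/(2z)\rangle\ge\kappa\Delta.$$

*Proof.* We have $\psi(0)<1=\psi(1)$. Also $\psi'(0+)=-\infty$, because $\ell$ is bounded above and $\ell\sim-1/(2z)$ as $z\downarrow0$. So $s$ is interior and $\langle\ell\rangle=0$. This gives the two relative entropies. It also gives the bound on $N$, since $\ell\ge\kappa\Delta-1/(2z)$. Next,
$$z\ell'+\ell=\kappa\Delta+\frac32\left(\log\frac yz-\frac\Delta y\right)+\frac\Delta{2y^2}>0,$$
so $\langle z\ell'\rangle>0$. Finally, $\zeta W-\langle z\ell'\rangle=\langle(\zeta-z)\ell'\rangle>0$. ∎

We compare a law $\nu$ with $g$ through the displacement $h(y)=Q_\nu(G(y))-y$, and define
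$$\Lambda(\nu)=\langle\ell'h\rangle.$$
For the Lipschitz displacements used below, a change of variables gives
$$\mathrm{KL}_x(\nu)-C=\big\langle V(y-x+h)-V(y-x)-\log(1+h')\big\rangle.\tag{4}$$
Let
$$B(\xi,h)=V_0(\xi+h)-V_0(\xi)-v(\xi)h,\qquad\mathcal E_x(\nu)=\langle B(y-x,h)+\phi(h')\rangle.$$
Integrating $\langle h'\rangle$ by parts and using (3), we obtain
$$\mathrm{KL}_0-C=\mathcal E_0+s\Lambda,\qquad\mathrm{KL}_\Delta-C=\mathcal E_\Delta-(1-s)\Lambda.\tag{5}$$
So $\Lambda=0$ is the common tangent at $g$ to the two relative-entropy balls of radius $C$. It need not separate them, because $B$ takes negative values.

## IV. Linear Detection Based on Order Statistics

### A. Attaining the ML Gain

We use the rule
$$\hat X=\Delta\iff\sum_{m=1}^Mw_mY_{(m)}\ge\langle y\ell'\rangle,\qquad w_m=\int_{(m-1)/M}^{m/M}\ell'(G^{-1}(u))\,du.\tag{6}$$
It decides $\Delta$ exactly when $\Lambda\ge0$ at the empirical law of the arrivals.

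Call a law *$x$-regular* if it is supported on a compact interval in $(x,\infty)$ that has $x+1$ in its interior, and its density lies between two positive constants on that interval. For such a law, $h$ is Lipschitz and $1+h'$ is comparable to $g$. For $\kappa>0$, all terms of (5) are then finite.

**Lemma 2.** *If $\kappa\ge\kappa^*$ or $\Delta\le2\kappa$, then $\mathcal E_\Delta(\nu)\ge0$ for every $\Delta$-regular $\nu$.*

*Proof.* See Appendix A. ∎

**Lemma 3.** *Let $\kappa>0$, and assume one of the following:*

- *(i) $\kappa\ge3/4$;*
- *(ii) $\kappa\ge1/3$ and $\Delta\le3/2$;*
- *(iii) $\langle v(y)\rangle\le0$.*

*Then $\mathcal E_0(\nu)\ge0$ for every $0$-regular $\nu$ with $\Lambda(\nu)=0$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *The detector (6) has diversity gain $\mathsf D_{\rm ML}$ in each of the following cases:*

- *(a) $\kappa\ge\kappa^*$ and $\Delta$ is arbitrary;*
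- *(b) $\kappa\ge1/3$ and $\Delta\le2\kappa$;*
- *(c) $\kappa>0$ and $\Delta$ is sufficiently small, depending on $\kappa$.*

*Proof.* Both lemmas apply in cases (a) and (b). For (c), note that $g\to f$ pointwise as $\Delta\to0$. Fatou's lemma applied to $(9/8-v)g$ gives $\limsup\langle v(y)\rangle\le\int vf=-\kappa$. Hence both lemmas apply there too.

*Continuity.* Let $\mathcal M_A$ be the weakly closed set of laws on $[0,\infty)$ with mean at most $A$. The function $J=\ell'\circ G^{-1}$ is integrable on $(0,1)$ and tends to zero at $1$. On $\mathcal M_A$ we have $Q_\nu(u)\le A/(1-u)$, so $\int_0^{1-\delta}JQ_\nu$ is weakly continuous by dominated convergence. The rest of the integral is at most $A\sup_{u>1-\delta}|J(u)|$ in absolute value. Thus $\Lambda$ is weakly continuous on $\mathcal M_A$. Since $f$ has an exponential moment, all laws with $\mathrm{KL}_x<C$ lie in a single $\mathcal M_A$.

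*Approximation.* Every $\nu$ with $\mathrm{KL}_x(\nu)<C$ is a weak limit of $x$-regular laws whose relative entropy is at most $\mathrm{KL}_x(\nu)+o(1)$. To construct them, first condition $\nu$ on $[x+1/n,x+n]$. Then average its density with respect to $f_x$ over a fine partition, which cannot increase $\mathrm{KL}_x$. Finally, mix in a small amount of $f_x$ conditioned on the same interval.

*Separation.* Lemma 2, (5) and approximation give
$$\mathrm{KL}_\Delta(\nu)<C\ \Longrightarrow\ (1-s)\Lambda(\nu)\ge C-\mathrm{KL}_\Delta(\nu)>0.\tag{7}$$
The $0$-regular laws with $\mathrm{KL}_0<C$ form a set that is convex under mixing. By Lemma 3 and (5), $\Lambda$ never vanishes on this set, so it has constant sign there.

Shifting $g$ left by a small $\delta$ gives $\mathrm{KL}_0=C-sW\delta+o(\delta)$ and $\Lambda=-W\delta$. By approximation, the constant sign is negative, and $\Lambda\le0$ whenever $\mathrm{KL}_0<C$. Shifting any law right by $\delta$ raises $\Lambda$ by $W\delta$ and raises $\mathrm{KL}_0$ by at most $(\kappa+9/8)\delta$. The inequality is therefore strict:
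$$\mathrm{KL}_0(\nu)<C\ \Longrightarrow\ \Lambda(\nu)<0.\tag{8}$$

*Probability of error.* By Sanov's theorem [11, Thm. 6.2.10], given $X=x$, the empirical law falls in a weakly closed set with an exponent at least the infimum of $\mathrm{KL}_x$ over that set. Apply this to $\mathcal M_A\cap\{\Lambda\ge0\}$ for $x=0$, and to $\mathcal M_A\cap\{\Lambda\le0\}$ for $x=\Delta$. By (7) and (8), both exponents are at least $C$. For large $A$, Chernoff's bound shows that the empirical mean exceeds $A$ with probability at most $e^{-MC}$. ∎

*Remark 1 (Sign of the weights).* By (2), the rule (6) weights early arrivals positively and, for large $M$, late arrivals negatively. Beyond $z=\zeta$, a later arrival is *weaker* evidence of a late release. Theorem 2(c) shows that negative weights cannot be avoided.

### B. Missing the ML Gain

The converse must cover weights that vary arbitrarily with $M$, so we cannot assume a limiting weight function. We work instead with a two-parameter family of displacements.

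Let $\chi(z)$ be a ramp that vanishes up to some $z_0\ge1/3$, rises linearly to $1$, and then stays constant. For $p=(\alpha,\beta)\in[0,\infty)^2$, let $\nu_p$ be the law with displacement
$$h_p=\alpha z+\beta\chi(z).$$
Write $\mathrm{KL}_x(p)$ and $\Lambda(p)$ for the values at $\nu_p$. By (4) and dominated convergence, $\mathrm{KL}_x(p)$ is continuous. Differentiating (4) and using (3) gives
$$\mathrm{KL}_0(tp)=C+ts\Lambda(p)+o(t)\quad(t\downarrow0),\qquad\Lambda(p)=\alpha\langle z\ell'\rangle+\beta\langle\chi\ell'\rangle.\tag{9}$$
This holds for $\kappa=0$ as well. In that case $h_pV'(y+th_p)$ is bounded, and $h_pg\to0$ at infinity.

For $t\ge0$ we have $V(\xi+t)-V(\xi)\le\kappa t+\frac32\log(1+t/\xi)$. Since $h_p'\ge\alpha$, (4) yields
$$\mathrm{KL}_\Delta(p)-C\le\Gamma(p)\triangleq\gamma(\alpha)+\kappa\beta\langle\chi\rangle+\frac32\bar G(\Delta+z_0)\log\left(1+\frac\beta{z_0}\right),\tag{10}$$
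where
$$\gamma(\alpha)=\mathrm{KL}_\Delta(\alpha,0)-C=\frac12\log(1+\alpha)+\alpha\langle\kappa z\rangle-\frac{\alpha N}{1+\alpha}.$$
The function $\gamma$ is convex in $\log(1+\alpha)$. It satisfies $\gamma(0)=0$ and, by (3), $\gamma'(0)=-(1-s)\langle z\ell'\rangle<0$. The function $\Gamma$ is nondecreasing in $\beta$.

**Lemma 4.** *Let $\mathrm{KL}_0(p_0)<C$, and let $\mathcal A\subset[0,\infty)^2$ be a compact set on which $\mathrm{KL}_\Delta<C$. Consider a class of weight vectors. Suppose that for each vector in the class, and for all $\bar y_1,\dots,\bar y_M>\Delta$, some $p_\Delta\in\mathcal A$ satisfies*
$$\sum_mw_mh_{p_\Delta}(\bar y_m)=\sum_mw_mh_{p_0}(\bar y_m).\tag{11}$$
*Then the best diversity gain of OL detectors with weights in this class is strictly less than $C$.*

*Proof.* See Appendix C. ∎

**Theorem 2.**

- *(a) If $\kappa=0$, then $\mathsf D_{\rm OL}<\mathsf D_{\rm ML}$ for every $\Delta>0$.*
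- *(b) If $0<\kappa<\kappa^*$, then $\mathsf D_{\rm OL}<\mathsf D_{\rm ML}$ for all sufficiently large $\Delta$.*
- *(c) For every $\kappa\ge0$ and $\Delta>0$, $\mathsf D^+_{\rm OL}<\mathsf D_{\rm ML}$.*

*Proof.* For (a) and (b), it suffices to find a ramp and a point $p=(\alpha,\beta)$ with
$$\alpha>0,\qquad\Gamma(p)<0,\qquad\Lambda(p)<0.\tag{12}$$
To see this, use (9) to choose $t\in(0,1)$ with $\mathrm{KL}_0(tp)<C$. For small $\alpha'\in(0,\alpha)$, the point $p_0=tp+(1-t)(\alpha',0)$ also has $\mathrm{KL}_0<C$. Let $\mathcal A$ be the polygonal path from $(\alpha',0)$ through $(\alpha,0)$ to $p$. The properties of $\gamma$ and $\Gamma$ show that $\mathrm{KL}_\Delta<C$ on $\mathcal A$. The point $p_0$ lies between the ends of this path, so every linear function of $p$ takes its value at $p_0$ somewhere on $\mathcal A$. Thus (11) holds for all weights, and Lemma 4 applies.

*(a)* Fix $\alpha$ with $\gamma(\alpha)<0$. Take a ramp of unit width, set $\beta=z_0^3$, and let $z_0\to\infty$. At infinity, $g$ is of order $z^{-3/2}$ and $\ell'\sim-\frac32\Delta z^{-2}$. Hence $\bar G(\Delta+z_0)$ is of order $z_0^{-1/2}$, and $-\langle\chi\ell'\rangle$ is of order $z_0^{-5/2}$. Therefore $\Gamma(p)\to\gamma(\alpha)<0$ and $\Lambda(p)\to-\infty$.

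*(b)* For $\Delta\ge1/3$, the density of $z$ under $g$ is proportional to
$$\exp\{-\kappa z-sV_0(z)-(1-s)[V_0(z+\Delta)-V_0(\Delta)]\}\le2e^{-\kappa z}.$$
The term in square brackets tends to zero as $\Delta\to\infty$. If $s$ had a positive limit point, $N$ would stay bounded along a subsequence, contradicting $N\ge\kappa\Delta$. So $s\to0$, and the density of $z$ tends to $\kappa e^{-\kappa z}$ under an exponential majorant.

Since $\Phi(\kappa)>1$, some $z_0\ge1/3$ satisfies $\int_{z_0}^\infty(v-\kappa)e^{-\kappa z}dz>0$. For a sufficiently narrow ramp at $z_0$,
$$\theta\triangleq\int_0^\infty\chi\,(v-\kappa)\,\kappa e^{-\kappa z}dz>0.$$
Let $\bar\chi=\int_0^\infty\chi\,\kappa e^{-\kappa z}dz$. As $\Delta\to\infty$,
$$\langle\chi\rangle\to\bar\chi,\qquad\langle\chi\ell'\rangle\to-\kappa\bar\chi-\theta,\qquad\langle\kappa z\rangle\to1,\qquad\langle z\ell'\rangle=N+O(1).$$
The last relation follows from $z\ell'=1/(2z)-3/2+zv(y)$ and $0\le zv(y)\le3/2$. Fix $\beta$ and set $\alpha=\beta(\kappa\bar\chi+\theta/2)/N$. Since $N\to\infty$,
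$$\Lambda(p)\to-\frac{\beta\theta}2,\qquad\limsup\Gamma(p)\le-\frac{\beta\theta}2+\frac32\log\left(1+\frac\beta{z_0}\right).$$
Both right-hand sides are negative when $\beta$ is large, which gives (12).

*(c)* Take $z_0=2/3$, so that $\langle\chi\ell'\rangle<0$. Choose $\alpha$ with $\gamma(\alpha)<0$, and then $\beta$ with $\Lambda(p)<0$. For small $t>0$, the point $p_0=tp$ satisfies $\mathrm{KL}_0(p_0)<C$ and $t\alpha z\le h_{p_0}\le\alpha z$. Let $\mathcal A$ be the segment from $(t\alpha,0)$ to $(\alpha,0)$, on which $\mathrm{KL}_\Delta<C$. For nonnegative weights, (11) follows from the intermediate value theorem. ∎

### C. The Critical Péclet Number

Theorems 1 and 2 together answer the question posed in the introduction.

**Corollary 1.** *For IG or Lévy delays, $\mathsf D_{\rm OL}=\mathsf D_{\rm ML}$ for every $\Delta>0$ if and only if $\mathrm{Pe}\ge\mathrm{Pe}^*$.*

*Remark 2 (Origin of the threshold).* Suppose that $X=\Delta$, and that all particles slower than $z_0$ suffer a large extra delay $\beta$. The drift makes this event cost about $\kappa\beta$ in the exponent per affected particle. The negative weights turn the same event into false evidence for $X=0$, which is also linear in $\beta$. For large $\Delta$, the largest ratio of the second slope to the first is $\Phi(\kappa)$.

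## V. Numerical Results

Evaluating (1) with the power series of $E_1$ gives $\Phi(0.8)\approx0.9986$, attained near $z=0.43$, and $\Phi'(0.8)\approx-0.876$. Thus
$$\kappa^*\approx0.798,\qquad\mathrm{Pe}^*\approx2.527.$$
In the usual IG parameters, the critical ratio is $b/\mu\approx1.264$. The proofs use only the bound $\kappa^*>3/4$.

The example $\mu=b=1$ of [1] has $\kappa=1/2$, which is below the threshold. Theorem 1(b) covers it for $\Delta\le1$. In the table below, the numerical values are those of [1, Table II], and the equality in the first row comes from Theorem 1.

| | $\Delta=0.5$ | $\Delta=1$ |
|---|---|---|
| $\mathsf D_{\rm OL}=\mathsf D_{\rm ML}$ | 0.4766 | 1.1070 |
| First arrival | 0.4541 | 1.1029 |
| Equal weights | 0.0308 | 0.1180 |

At $\Delta=0.5$, changing the weights multiplies the gain of linear detection by more than fifteen. For large $\Delta$, Theorem 2(b) shows that every OL detector loses gain on this channel. That loss is at most $\mathsf D_{\rm ML}-\mathsf D_{\rm FA}$, which is small in the computations of [1].

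## VI. Conclusion

For binary signaling with IG or Lévy delays, a weighted sum of the ordered arrivals attains the ML diversity gain at every separation exactly when $\mathrm{Pe}\ge\mathrm{Pe}^*$. Weights of both signs are necessary. For $0<\mathrm{Pe}<\mathrm{Pe}^*$ we settled small and large separations. We did not determine the full set of separations at which the ML gain is attained, or the value of $\mathsf D_{\rm OL}$ when it is smaller.

## Appendix A: Proof of Lemma 2

We first prove a Hardy-type inequality that is also used in Appendix B. Let $\kappa>0$, let $\nu$ be $x$-regular, and let $\Delta\le\tau\le\infty$. Put $r(y)=\int_y^\tau v(t-x)g(t)\,dt$. We claim that
$$r(\Delta)\le0\ \Longrightarrow\ -\int_\Delta^\tau B(y-x,h)\,g\,dy\le\int_\Delta^\tau r_+\,\phi(h')\,dy.\tag{A.1}$$

Since $t\mapsto V_0(e^t)$ is convex, $V_0(\xi+h)-V_0(\xi)\ge\xi v(\xi)\log(1+h/\xi)$. With $\xi=y-x$, this reads
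$$-B(\xi,h)\le v(\xi)H,\qquad H\triangleq\xi\,\phi(h/\xi)\ge0.\tag{A.2}$$
Convexity of $\phi$ gives
$$H'=\phi(h/\xi)+\phi'(h/\xi)(h'-h/\xi)\le\phi(h').$$

Let $y_r$ be the first zero of $r$ in $[\Delta,\tau]$. The function $v$ changes sign only once, from negative to positive. Hence $v(\xi)<0$ before $y_r$, and $r\ge0$ after it. By (A.2), the part of the left side of (A.1) before $y_r$ is nonpositive. The remaining part is at most
$$-\int_{y_r}^\tau r'H=\int_{y_r}^\tau rH'\le\int_{y_r}^\tau r\,\phi(h').$$
The boundary terms vanish because $H$ is bounded near $\Delta$ and is $O(y\log y)$ at infinity, where $r$ decays exponentially. This proves (A.1).

Now take $x=\Delta$ and $\tau=\infty$. It suffices to prove $r\le g$. Indeed, this gives $r(\Delta)\le g(\Delta+)=0$, and (A.1) then gives $\mathcal E_\Delta\ge0$. By (3),
$$g(y)-r(y)=\int_y^\infty\big(\kappa+(1-s)\ell'\big)g\,dt.\tag{A.3}$$
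If $\Delta\le2\kappa$, the integrand is nonnegative, since $\ell'\ge-\Delta/2$.

Suppose instead that $\kappa\ge\kappa^*$. For $z\ge1/3$, (3) gives $g(y+t)\le g(y)e^{-\kappa t}$, so $r(y)\le\Phi(\kappa)g(y)\le g(y)$. For $z<1/3$ we have $\ell'>0$, so (A.3) shows that $g-r$ is at least its value at $z=1/3$. ∎

## Appendix B: Proof of Lemma 3

Define
$$\rho(y)=\int_y^\infty v(t)g(t)\,dt,\qquad\rho_0=\rho(\Delta),\qquad\omega(y)=\frac1W\int_y^\infty\ell'g\,dt.$$
By (2), $\omega\le1$, and there is a point $y_\omega<\Delta+\zeta$ such that $\omega>0$ before $y_\omega$ and $\omega\le0$ after it. Integrating (3) gives $g=\kappa\bar G+\rho-sW\omega$. At $y=\Delta$ this shows that $sW=\kappa+\rho_0$. Hence
$$g=\rho-\rho_0\omega+\kappa(\bar G-\omega).\tag{B.1}$$

*Step 1: The positive weights concentrate on early arrivals.* Let $\eta=\kappa+9/8$. We show that
$$\bar G-\omega\ge\frac{10}\eta\,\omega_+G.\tag{B.2}$$
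This is clear where $\omega\le0$. For $z<\zeta$, put $S=1/z+1/y>3$. By (2),
$$-(\log\ell')'=S+\frac{z^{-2}+y^{-2}}{S-3}\ge S+\frac{S^2}{2(S-3)}\ge6+3\sqrt3>10.$$
Fix $y<y_\omega$. Then $W(1-\omega(y))\ge\ell'(y)G(y)$, and $\ell'(y+t)\le\ell'(y)e^{-10t}$ for all $t\ge0$.

By (3), $-g'\le\eta g$. So $g\le\eta\bar G$, and $\bar G(y+t)\ge\bar G(y)e^{-\eta t}$. Integration by parts now gives
$$W\omega(y)\le\ell'(y)\int_0^\infty e^{-10t}g(y+t)\,dt\le\frac\eta{\eta+10}\,\ell'(y)\bar G(y).$$
Thus $(1-\omega)\bar G\ge(1+10/\eta)\,\omega G$. Since $\bar G-\omega=(1-\omega)\bar G-\omega G$, (B.2) follows.

*Step 2: The case $\rho_0\le0$.* Here $0<sW\le\kappa$, and $\omega\le\bar G$ by (B.2). So $g-\rho=\kappa\bar G-sW\omega\ge0$. Now (A.1) with $x=0$ and $\tau=\infty$ gives $\mathcal E_0\ge0$. In particular, this settles (iii).

Assume from now on that $\rho_0>0$. Set $\epsilon=1/4$ under (i) and $\epsilon=0$ under (ii). In either case $10(\kappa-\epsilon)\ge(9/4+\epsilon)\eta$, so (B.2) gives
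$$\epsilon(\bar G-\omega)+(9/4+\epsilon)\,\omega_+G\le\kappa(\bar G-\omega).\tag{B.3}$$

*Step 3: Using the constraint.* Since $\Lambda=W\big(h(\Delta)+\int\omega h'\big)=0$,
$$h(y)=\int_\Delta^\infty k(y,t)h'(t)\,dt,\qquad k(y,t)=\mathbf 1_{t<y}-\omega(t).$$
The negative part of this kernel is $k_-(y,t)=\omega_+(t)\mathbf 1_{t\ge y}$. For fixed $y$, let
$$m^\pm=\int k_\pm\,dt,\qquad\Psi^\pm=\int k_\pm\,\phi(h')\,dt.$$
By Lemma 1, $m^+-m^-=z-\langle z\ell'\rangle/W<z$. Also $m^-\le(y_\omega-y)_+$. So $m^-=0$ and $m^+<y$ when $y\ge y_\omega$, while $m^\pm\le\zeta<2/3$ when $y<y_\omega$.

We claim that for $y>\max\{\Delta,1/3\}$,
$$-B(y,h(y))\le a\Psi^++c\Psi^-,\qquad a=v(y)+\epsilon,\quad c=9/4-v(y).\tag{B.4}$$
Note that $a,c\ge v(y)>0$. There are three cases.

1. *Suppose $y\ge y_\omega$.* Then $k(y,t)\,dt/y$ is a subprobability measure, so Jensen's inequality gives $y\,\phi(h/y)\le\Psi^+$. The claim follows from (A.2).

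2. *Suppose $y<y_\omega$ and $h\ge0$.* On $(1/3,\infty)$ we have $(1/v)'=(6y^2-4y)/(3y-1)^2\le2/3$. Since $v\le9/8$, it follows that $v(y+u)\ge v(y)/(1+3u/4)$ for $u\ge0$. Therefore
$$-B=\int_0^h\big(v(y)-v(y+u)\big)du\le v(y)\,\tfrac43\,\phi\big(\tfrac34h\big)\le v(y)(\Psi^++\Psi^-).$$
The last step is Jensen's inequality, together with $m^++m^-\le4/3$ and $\phi(|e|)\le\phi(e)$.

3. *Suppose $y<y_\omega$ and $h<0$.* If $y\le2/3$, then $B\ge0$, since $V_0$ is convex on $(0,2/3]$. So let $y>2/3$. We first check that $a\ge3\zeta/4$. Under (i), $v(y)\ge v(\Delta+\zeta)=v(\zeta)\ge(3\zeta-1)/4$. Under (ii), $v(y)\ge v(13/6)>1/2$.

   Put $\lambda=\min\{|h|/2,\ 9/8-v(y)\}$. The bounds $v'\ge-1/2$ and $v\le9/8$ give
$$-B\le\int_0^{|h|}\min\{u/2,\ 9/8-v(y)\}\,du=\lambda|h|-\lambda^2.$$
For $u<1$ we have $ue\le\phi(e)+\phi(-u)$, because the difference equals $\phi\big((1+e)(1-u)-1\big)$. Apply this with $e=h'$, taking $u=-\lambda/a$ on $k_+$ and $u=\lambda/c$ on $k_-$. We obtain
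$$\lambda|h|\le a\Psi^++c\Psi^-+am^+\phi(\lambda/a)+cm^-\phi(-\lambda/c).$$
Since $c-\lambda\ge9/8$, the last two terms total at most
$$\frac{m^+\lambda^2}{2a}+\frac{m^-\lambda^2}{2(c-\lambda)}\le\left(\frac23+\frac8{27}\right)\lambda^2\le\lambda^2.$$

This proves (B.4).

*Step 4: Integration.* If $\Delta\ge1/3$, put $\tau=\Delta$. Otherwise, let $\tau>1/3$ solve $\rho(\tau)=\rho_0$. Such a point exists because $\rho(1/3)>\rho_0>0$.

On $(\Delta,\tau)$, apply (A.1) with $r=\rho-\rho_0\ge0$. On $(\tau,\infty)$, apply (B.4) and exchange the order of integration. This gives $-\langle B\rangle\le\int_\Delta^\infty R(t)\phi(h'(t))\,dt$, where
$$R(t)=(\rho(t)-\rho_0)\mathbf 1_{t<\tau}+\int_\tau^\infty v(y)k(y,t)g(y)\,dy+\int_\tau^\infty\left(\epsilon k_++\tfrac94k_-\right)g(y)\,dy.$$
The first two terms add up to $\rho(t)-\rho_0\omega(t)$. Extending the last integral to all $y>\Delta$ can only increase it, and turns it into the left side of (B.3). By (B.3) and (B.1), $R\le g$. Hence $\mathcal E_0\ge0$. ∎

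## Appendix C: Proof of Lemma 4

*Truncation.* Condition $g$ on $\delta\le z\le1/\delta$, and let $\nu_p^\delta$ be the image of this law under $y\mapsto y+h_p(y)$. By dominated convergence, $\mathrm{KL}_x(\nu_p^\delta)\to\mathrm{KL}_x(p)$ as $\delta\to0$, uniformly for bounded $p$. A constant multiple of $1+1/z+|\log z|+\kappa z$ serves as a majorant. We can therefore fix $\delta>0$ and $C'<C$ such that
$$\mathrm{KL}_0(\nu^\delta_{p_0})<C',\qquad\max_{p\in\mathcal A}\mathrm{KL}_\Delta(\nu^\delta_p)<C'.$$

*Auxiliary arrivals.* Let $\bar y_m$, $0\le m\le M$, be the $m/M$ quantiles of the conditioned density. Given the weights, choose $p_\Delta$ by (11). For each $x\in\{0,\Delta\}$, let $Q$ be the quantile function of $\nu^\delta_{p_x}$, and put
$$q_m=Q(m/M)=\bar y_m+h_{p_x}(\bar y_m),\qquad d_m=q_m-q_{m-1}.$$
There is a constant $K$, independent of $M$, $x$ and the weights, with $1/K\le Md_m\le K$. Let $U_1,\dots,U_M$ be independent unit exponentials, and let $\Pi_x$ be the law of the ordered vector
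$$\tilde Y_m=q_0+\sum_{j\le m}d_jU_j,\qquad m=1,\dots,M.$$

*Change of measure.* Given $X=x$, the true ordered arrivals have density $M!\prod_mf_x(y_m)$. Since $M!\ge(M/e)^M$, the log-likelihood ratio of $\Pi_x$ to this law, divided by $M$, is at most
$$-\frac1M\sum_m\log(Md_m)+\frac1M\sum_m(1-U_m)-\frac1M\sum_m\log f_x(\tilde Y_m).$$
The first term is at most $-\int_0^1\log Q'$, by Jensen's inequality. The second tends to zero in probability. Since $\sum d_m^2\le K^2/M$, Kolmogorov's inequality gives $\max_m|\tilde Y_m-q_m|\to0$ in probability. So the third term is $-\int_0^1\log f_x(Q)+o(1)$ in probability.

These estimates are uniform in $p_\Delta$, and the two integrals add up to $\mathrm{KL}_x(\nu^\delta_{p_x})$. Hence, uniformly over detectors,
$$\Pr\{\hat X\ne x\mid X=x\}\ge e^{-MC'}\big(\Pi_x\{\hat X\ne x\}-o(1)\big).\tag{C.1}$$

*Overlap.* We may assume that the weights are not all zero, since otherwise the probability of error is $1/2$. Let $T=\sum_mw_m\tilde Y_m$. By (11), $T$ has the same mean under $\Pi_0$ and $\Pi_\Delta$. Its variance is $\sum_jd_j^2\big(\sum_{m\ge j}w_m\big)^2>0$, so its two standard deviations differ by a factor of at most $K^2$. Under either law, $T$ is an affine combination of independent exponentials, and therefore has a log-concave density.

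There is an absolute constant $c_0>0$ such that every log-concave density with mean $0$ and variance $1$ is at least $c_0$ on $[-c_0,c_0]$ [12, Lemma 5.5 and Thm. 5.14]. The minimum of the two densities of $T$ thus has integral at least $2c_0^2/K^2$. Every decision rule based on $T$ then satisfies
$$\Pi_0\{\hat X\ne0\}+\Pi_\Delta\{\hat X\ne\Delta\}\ge2c_0^2/K^2.$$
Together with (C.1), this bounds the diversity gain by $C'<C$. ∎
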